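# Look-Up Table Synthesis for a Fixed Unstable Linear System: Undecidability That Survives Perturbation of the Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synthesis of real-valued look-up tables on a prescribed partition for reach-avoid problems. We prove that it is undecidable for each fixed discrete-time linear system that is rational and controllable and whose state matrix is invertible with spectral radius above one. The scalar system $x^+=2x+u$ is an example. A task consists of a partition into boxes, a finite initial set, and polyhedral safe and goal sets. From a Turing machine we compute a task and a ball of systems around the given one. If the machine halts, every system in the ball has a controller. Otherwise none has. All coefficients of the dynamics may vary in the ball, while the task stays fixed. Hence no synthesis algorithm is complete even for the tasks that are robust to coefficient perturbations.

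## I. Introduction

A look-up table controller assigns one input to each cell of a finite partition of the state space. For a fixed horizon $k$, finding one is a satisfiability problem in linear real arithmetic. With interval cells $C_1,\dots,C_N$, for instance, one may ask whether

$$
\begin{aligned}
&\exists\,u_1,\dots,u_N\ \ \forall x_0\in \mathit{Init}\ \ \exists\,t\le k:\quad x_0,\dots,x_t\in \mathit{Safe},\ \ x_t\in \mathit{Goal},\\
&\text{where } x_{s+1}=2x_s+u_i \text{ for } x_s\in C_i .
\end{aligned}\tag{1}
$$

A negative answer says nothing about longer horizons.

Huang, Wang, Mitra, Dullerud and Chaudhuri [1] address unbounded time for piecewise linear systems by searching for a table together with an inductive proof. Their completeness theorem has two qualifications. The instance must be robust to perturbations of the dynamics, and a negative answer excludes only those controllers whose proofs fit a template. A designer would like to know whether any correct table exists. Is robustness alone enough to decide this? Does it help if the system is linear?

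We answer both questions negatively. Fix any rational controllable system $x^+=A_0x+B_0u$ with $A_0$ invertible and of spectral radius above one. Theorem 7 shows that table synthesis for this system is undecidable, even when the answer is promised to be the same throughout a given ball of coefficients. The partition is part of the input, the inputs range over a continuum, and the specification is not perturbed.

The main obstacle is that the closed loop need not be able to compute. In (1), every bounded trajectory with rational data is eventually periodic. Moreover, a perturbed system has unknown real coefficients. We therefore let the table supply a halting computation, written in the expansion defined by the actual state matrix, and let the trajectories check it. One trajectory reads the computation. A second reads it superposed on a delayed copy of itself. The others test that the table is accurate enough for this reading to be trusted, however long the computation is.

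Section III gives the definitions. Section IV encodes computations, assuming that the table is close to a reference table. Section V removes that assumption and proves the theorem. Section VI draws consequences.

## II. Related Work

Quantized feedback for unstable linear systems goes back to Delchamps [2]. The scalar case is studied in [3].

Reachability is undecidable for planar piecewise affine maps [4]. The closest synthesis result is that of Mari et al. [5], who prove undecidability of quantized control for discrete-time linear *hybrid* systems. For linear systems, undecidability is known for reachability with nonconvex input sets [6] and for stability under model predictive control [7]. These reductions construct special dynamics and use their exact coefficients. Our system is given in advance, may be scalar, and may be perturbed. Parametric timed automata [8] are an earlier setting in which choosing parameters is undecidable although checking them is not.

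Robustness to noise at every step makes verification decidable [9], [10], [11]. For synthesis, Liu [12] constructs a controller whenever one exists with a prescribed disturbance margin. Our result is consistent with these. Our perturbations are constant in time, as in [1], and the margins of our controllers have no computable lower bound. Robust negative results of other kinds appear in [13], for perturbed trajectories of timed and hybrid automata, and in [14], for basins of attraction of smooth systems.

We borrow two classical ideas. Words are stored in expansions with gaps, as in [15]. A computation history is verified by comparing it arithmetically with its own shift, as in [16].

## III. Preliminaries and Background

*Sets and Functions.* We write $\|\cdot\|$ for the $\infty$-norm and its operator norm, $\mathbf e_i$ for the unit vectors, and $\mathbf 1$ for their sum. Inequalities and absolute values of vectors are componentwise. A *box* is a product of intervals with rational or infinite endpoints. A *box around* a bounded set is an open box that contains its closure and exceeds its diameter by less than 1.

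*Linear Systems and Feedback.* A system $S=(A,B,c)$ evolves on $\mathbb R^n$ by $x^+=Ax+Bu+c$, with $u\in\mathcal U=[-1,1]^{n_u}$. The ball $\mathcal B_\delta(S)$ consists of the real systems whose coefficients differ from those of $S$ by less than $\delta$. A *controller table* $\mathcal C$ is a finite partition of $\mathbb R^n$ into boxes. A *law* $\mathbf u:\mathcal C\to\mathcal U$ applies $\mathbf u(C)$ whenever the state is in $C$.

*Reach-Avoid Problem and Robustness.* A *task* consists of a table, a finite set $\mathit{Init}\subset\mathbb Q^n$, and sets $\mathit{Goal}\subseteq\mathit{Safe}\subseteq[-1,1]^n$ that are finite unions of open rational polytopes. Leaving the compact state space $[-1,1]^n$ is thus a safety violation.

**Definition 1.** A law *solves* a task for $S$ if every trajectory from $\mathit{Init}$ visits $\mathit{Goal}$ and never leaves $\mathit{Safe}$.

**Definition 2.** A task is *robust* at $S$ if, for some $\delta>0$, either one law solves it for all systems in $\mathcal B_\delta(S)$, or it has no solution for any of them.

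This is the robustness of [1], with correctness in place of provability within a template.

*The Fixed System.* Throughout, $S_0=(A_0,B_0,0)$ is rational and controllable, and $A_0$ is invertible with spectral radius above one.

Choose a rational $\tau>1$ that is below the spectral radius and is not the modulus of an eigenvalue. Let $\Pi_0$ be the spectral projection of $A_0$ for the eigenvalues of modulus above $\tau$. After reordering coordinates, its range contains a real algebraic vector $\kappa_0$ with $\|\kappa_0\|=(\kappa_0)_1=1$. Put $\rho=1/(100n)$ and choose a rational vector $d$ with

$$\|d\|=d_1=1,\qquad \|d-\kappa_0\|<\rho/2,\qquad \Pi_0d\ne0 .$$

Then $\|A_0^td\|\to\infty$, so the vectors $\pm A_0^td$, $t\ge0$, are all distinct. Fix $q>2n$ such that $M_0=A_0^q$ satisfies

$$\|M_0d\|\ge100,\qquad \|M_0^{-1}\Pi_0\|<\rho/10 .$$

For $M$ near $M_0$, let $\Pi$ be its spectral projection for the moduli above $\tau^q$, and let $\kappa(M)=\Pi\kappa_0$.

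**Proposition 3.** One can compute an integer $\Gamma$ and a neighborhood of $M_0$ on which $M$ is invertible, $\kappa(M)$ is Lipschitz, and

1. $\|\kappa(M)-d\|<\rho/2$, and $\|M^{-t}\kappa(M)\|\le(\rho/9)^t$ for $t\ge1$;
2. $\|M\|\le\Gamma$, and $\sum_{i=0}^t\|M^i\|\le\Gamma\|M^t\|$ for $t\ge0$.

*Proof.* Put $s=\tau^q$. Near $M_0$ the resolvent has a computable bound on the circle of radius $s$. By Cauchy's formula, $\Pi$ is Lipschitz, $\|M^{-k}\Pi\|=O(s^{-k})$, and $\|M^k(I-\Pi)\|=O(s^k)$, uniformly. Item 1 follows by continuity from the choice of $d$ and $q$. Since $\|M^t\|\ge s^t$, the identity $M^i=M^tM^{i-t}\Pi+M^i(I-\Pi)$ gives $\|M^i\|=O(s^{i-t})\|M^t\|$ for $i\le t$. Summing proves item 2. ∎

Below, "near" and $O(\cdot)$ always refer to computable radii and constants. They come from Lipschitz bounds and finitely many strict inequalities between algebraic numbers. They may depend on the description of a Turing machine, but never on its running time.

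## IV. Constraint-Based Encoding of Computations

### A. Histories and Delayed Copies

Words are indexed from 0, and letters with negative index are 0. If a binary word $\alpha$ has its first 1 at position $m$, let $\alpha^+$ be the word of the same length with

$$\alpha_t^+=\alpha_t+\alpha_{t-m}.$$

If $\alpha$ contains no 1, let $\alpha^+=\alpha$. Our automata are finite and deterministic, over $\{0,1\}$. Edges may be missing, and none leaves an accepting state.

**Lemma 4.** From a Turing machine $T$ one can compute automata $\mathcal A_1,\mathcal A_2$ with the following properties.

1. Every word accepted by $\mathcal A_1$ begins with 0 and contains a 1. The automaton $\mathcal A_2$ has a *marked* edge, which a run takes exactly when it reads its first 1.
2. If $T$ halts on the blank tape, then for arbitrarily large $m$ there is a word $\alpha$ with first 1 at $m$ such that $\mathcal A_1$ accepts $\alpha$ and $\mathcal A_2$ accepts $\alpha^+$.
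3. If $\mathcal A_1$ has a run on $\alpha$, $\mathcal A_2$ has a run on $\alpha^+$, and one of these runs accepts, then $T$ halts.

*Proof.* We may assume that $T$ has a one-way tape, never leaves it, and does not start in a halting state. Its *history of width* $h\ge2$ is a sequence $s_0s_1\cdots$ made of rows of length $h$. The first row consists of a separator $\#$, a blank tagged with the initial state, and $h-2$ blanks. Afterwards

$$s_i=\Phi(s_{i-h-1},s_{i-h},s_{i-h+1}),\qquad s_{-1}=\#.$$

Here $\Phi$ is the local update rule of $T$. It preserves $\#$ and deletes a head that moves onto $\#$. The machine halts if and only if some history contains a halting state, and then all sufficiently wide histories do. A *certificate* is a prefix of a history that ends in a halting state, followed by a new symbol $\mathsf{end}$. Encode all symbols by blocks of $k$ bits that begin with 1.

Suppose that $\alpha$ vanishes at even positions. Write $m=2r+1$ and $b_j=\alpha_{m+2j}$. Then $\alpha^+$ consists of $m$ zeros followed by the pairs $b_j,b_{j-r}$ for $j=0,1,\dots$

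The automaton $\mathcal A_1$ checks that even positions vanish. It accepts after the $2k$ letters that carry the first $\mathsf{end}$ block of $(b_j)$.

The automaton $\mathcal A_2$ checks that its first 1 is at an odd position, and then reads two interleaved streams. It checks that the delayed stream starts at a block boundary, so that $r=kh$ and it sees the pairs $(s_i,s_{i-h})$. The start of the delayed stream marks the end of the first row. The equation for $s_i$ can be checked after the next pair has been read. Finite memory therefore suffices to check that the first stream is a certificate of width $h$. On the last letter of the first $\mathsf{end}$ block, $\mathcal A_2$ accepts if all checks succeeded, and otherwise has no edge.

Items 1 and 2 follow. In item 3, both runs end with the first $\mathsf{end}$ block. Hence $\mathcal A_2$ accepts, and a certificate exists. ∎

### B. Enforcing Linear Rules

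In the rest of this section we use the fully actuated system $x^+=Mx+v(C)$, where $v(C)\in\mathbb R^n$. One of its steps will become $q$ steps of the real system.

A *layout with clearance* $R$ consists of the following finite data.

- Disjoint bounded open boxes, called *cells*, each with an algebraic *reference entry* $v_0(C)$.
- Rational initial points.
- Bounded open rational polytopes, called *windows*. A window is either *inner*, in which case it lies in a cell, or *final*. The bounding boxes of final windows are disjoint from each other and from the cells.
- In each cell $C$, a *spare segment* $\{a+\theta d:0\le\theta\le R\}$ with $a$ rational. Its image under $x\mapsto M_0x+v_0(C)$ misses the closure of every cell.

The pair $(M,v)$ *wins* if every trajectory from an initial point enters a final window and visits only inner windows before that.

A *rule* on variables $z_i\in\mathbb R^n$ is an inequality $\varphi(\sum_i n_iz_i)>0$, where $\varphi$ is a nonzero rational linear functional and the $n_i$ are integers, not all zero. The next lemma delivers values that obey given rules to given places.

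**Lemma 5.** Let finitely many rules be given, with algebraic values $z^0$ at which all their sums $\sum_i n_iz_i$ vanish. Assign rational points $g_i$, called *ports*, to some of the variables. Let $\Omega$ be a bounded open box containing 0 and the ports.

For each integer $R\ge1$ one can compute a layout with clearance $R$ that lies outside $\Omega$, as do the reference images of its spare segments. Its windows have diameter at most 2. The numbers of cells and windows are bounded in terms of the variables and rules alone. Its initial points are *carriers*, one for each variable with a port, and *testers*. For some time $N$ the following hold.

1. For $(M,v)$ near $(M_0,v_0)$, all trajectories are in inner windows before time $N$. There are values $z=z^0+O(\|M-M_0\|+\|v-v_0\|)$ such that carrier $i$ is at $g_i+z_i$ at time $N$. No tester is then in $\Omega$ or in an inner window. If all testers are in final windows, $z$ satisfies the rules.
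2. If $(M,z)$ is near $(M_0,z^0)$ and $z$ satisfies the rules, then some $v=v_0+O(\|M-M_0\|+\|z-z^0\|)$ brings each carrier to $g_i+z_i$ and each tester to a final window at time $N$.

*Proof. Tests.* Write a rule as $\sum_{i\in I_+}\varphi(z_i)>\sum_{i\in I_-}\varphi(z_i)$, with multisets $I_\pm$. Give each occurrence of a variable in $I_\pm$ a new index, and collect these indices in $Y_\pm$. Give the rule one further new index $o$. Its *test sets* are

- $\{i,j\}$ with sign $\pm$, where $j\in Y_\pm$ belongs to an occurrence of $z_i$;
- $\{o\}\cup Y_\pm$ with sign $\mp$.

Number all variables and new indices $1,\dots,N$. Consider any function of the form $z(s)=z(\emptyset)+\sum_{j\in s}y_j$ on subsets $s$ of the indices, and put $z_i=z(\{i\})$. A test set $s$ *passes* if $\varphi(z(s))$ has the prescribed strict sign. If all tests of a rule pass, then

$$\sum_{I_+}\varphi(z_i)\ \ge\ -\sum_{Y_+}\varphi(y_j)\ >\ -\sum_{Y_-}\varphi(y_j)\ \ge\ \sum_{I_-}\varphi(z_i),$$

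so the rule holds.

Conversely, let $z$ satisfy the rules. Put $z(\emptyset)=0$ and $y_i=z_i$. For each rule choose $\gamma$ with $\varphi(\gamma)=1$, and put

$$y_j=-z_i\pm\theta\gamma\quad(j\in Y_\pm),\qquad y_o=\tfrac12\Big(\sum_{I_+}z_i+\sum_{I_-}z_i\Big).$$

All tests pass for small $\theta>0$. At $z=z^0$ and $\theta=0$ these formulas define values $y^0$, for which $z(s)=0$ on every test set.

*Targets.* Put $g_i=0$ for variables without a port, $g_j=2^jHd$ for new indices, and $g(s)=\sum_{j\in s}g_j$. Different test sets contain different nonempty sets of new indices. For a large integer $H$, their points $g(s)$ are therefore more than 3 away from each other and from $\Omega$. A test set $s$ with sign $\pm$ receives the final window

$$\{g(s)+\xi:\ \|\xi\|<1,\ \pm\varphi(\xi)>0\}.$$

*Stages.* We use integers $\lambda_j$ and rational points $p_j$, chosen below, with $p_{N+1}=0$. For each test set $s$, and each singleton $s$ of a variable with a port, take the initial point

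$$x(s)=p_1+\sum_{j\in s}\lambda_jM_0^{1-j}d .$$

Stage $j$ has two cells $C_{j,b}$, $b\in\{0,1\}$. They are the open cubes of radius $\lambda_j/3$ centered at $p_j+b\lambda_jd$. Consider the entries

$$v(C_{j,b})=p_{j+1}-Mp_j+b\big(M^{j-N}(g_j+y_j)-\lambda_jM^jM_0^{1-j}d\big).\tag{2}$$

Their values at $(M_0,y^0)$ are the reference entries. The intended itinerary of $x(s)$ uses $C_{j,1}$ if $j\in s$ and $C_{j,0}$ otherwise. Along it, the reference position at time $j-1$ is

$$p_j+\sum_{i\in s,\ i<j}M_0^{j-N-1}(g_i+y_i^0)+\sum_{i\in s,\ i\ge j}\lambda_iM_0^{j-i}d.\tag{3}$$

Choose $\lambda_N,\dots,\lambda_1$ in this order. Take $\lambda_j\ge100R$ so large that the terms with $i\ne j$ in (3) have total norm below $\lambda_j/8$. Then (3) lies in the intended cell, and we put an inner window around it.

Let the spare segment of $C_{j,b}$ start at $p_j+(b+\frac14)\lambda_jd$. Its reference image consists of the points

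$$p_{j+1}+(\lambda_j/4+\theta)M_0d+bM_0^{j-N}(g_j+y_j^0).$$

For large $\lambda_j$ these lie beyond the cells of stage $j+1$, or beyond $\Omega$ if $j=N$. Finally, choose $p_1,\dots,p_N$ so far from each other and from 0 that objects attached to different $p_j$, $j\le N+1$, are more than 3 apart.

For every $(M,v)$ near the reference, the trajectories follow their itineraries. Both $x(s)$ and the entries used depend affinely on the indicator vector of $s$. The state at time $N$ is therefore exactly $g(s)+z(s)$, with $z(\cdot)$ of the form considered above and close to its reference value. This proves item 1. With the entries (2), that state is $\sum_{j\in s}(g_j+y_j)$, which proves item 2. ∎

### C. The Layout of a Turing Machine

Take the disjoint union of the automata of Lemma 4, and number its edges $0,\dots,E-1$. Let $R\ge10\|M_0\|$ be an integer and let $\Lambda=ER$. Give the states $\sigma$ rational centers $p_\sigma$ that are more than $100\Lambda\|M_0\|$ apart. An accepting state receives the final window $\{p_\sigma+\xi:\|\xi\|<2\}$.

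Edge $i$, from $\sigma$ to $\sigma'$ with label $b$, receives the cell

$$C=\{p_\sigma+\xi:\ \|\xi\|<10\Lambda,\ (2b-1)(\xi_1-\tfrac12)>0\}$$

and the reference map $p_\sigma+\xi\mapsto p_{\sigma'}+M_0(\xi-b\kappa_0)$. With $h_C=(2b-1)(\Lambda+iR)d$, it also receives

- an inner *digit window* $\{p_\sigma+\xi:\|\xi-bd\|<\rho\}$;
- for $j=1,2,4$, a variable $\zeta_{C,j}$ with port $p_\sigma+jh_C$, and an inner window of radius 2 centered there;
- the final windows $p_{\sigma'}+2M_0h_C+(0,1)^n$ and $p_{\sigma'}+jM_0h_C-(0,1)^n$ for $j=1,4$;
- the spare segment between $p_\sigma+(2b-1)\Lambda d$ and $p_\sigma+(2b-1)(\Lambda+R)d$.

The integers $j(E+i)$ are distinct and $\|M_0d\|\ge100$. Hence the final windows are far from each other, and they and the images of the spare segments are far from all cells.

There are further variables. The variables $z$ and $z^{i,\pm}$, for $i=1,\dots,n$, have their port at the center of the start state of $\mathcal A_1$. The variable $z'$ has its port at that of $\mathcal A_2$. The variables $w$ and $\kappa$ have no port. Informally, $z$ stores a word, $\kappa$ represents the digit 1, and $w$ is a tolerance.

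Put $\nu_C=z-\kappa$ for the marked edge, and $\nu_C=-b\kappa$ for any other edge with label $b$. With $K=4n+2\Gamma^2$, impose the following rules for all $i,j,C$.

> **T1:** $w_i<2w_j$
>
> **T2:** $|z'-z|<w$
>
> **T3:** $|z^{i,\pm}-z\mp Kw_i\mathbf e_i|<w$
>
> **T4:** $|2\zeta_{C,1}-\zeta_{C,2}+\nu_C|<w$ and $|2\zeta_{C,2}-\zeta_{C,4}+\nu_C|<w$

Read coordinate by coordinate, these are rules in the sense of Lemma 5. The reference values are $\kappa=\kappa_0$, $\zeta_{C,j}=b\kappa_0$, and zero for the other variables.

Apply Lemma 5 with a box $\Omega$ that contains the 1-neighborhood of the cells and windows above and of the reference images of these cells. Together the two parts form a layout $\mathcal L_R$. Its numbers of cells and windows, and the diameters of its windows, are bounded independently of $R$.

**Lemma 6.** The layout $\mathcal L_R$ has the following properties.

1. One can compute $\varepsilon>0$ such that $T$ halts if some $(M,v)$ within $\varepsilon$ of $(M_0,v_0)$ wins.
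2. Given a rational $\mu>0$, one can compute $\delta'>0$ such that, if $T$ halts, every $M$ within $\delta'$ of $M_0$ wins with some $v$ within $\mu$ of $v_0$.

*Proof of item 1.* Let $(M,v)$ be near the reference and winning. Lemma 5 provides values satisfying T1–T4, and the carriers deliver them to their ports. Put $\omega=\|w\|$. By T1, every $w_i$ exceeds $\omega/2>0$.

*The entries are accurate.* Define $f_C$ by writing the actual map on the cell $C$ as

$$p_\sigma+\xi\ \mapsto\ p_{\sigma'}+M(\xi+\nu_C)+f_C.\tag{4}$$

The carrier of $\zeta_{C,j}$ moves from its port to $p_{\sigma'}+jM_0h_C+\chi_j$, where

$$\chi_j=j(M-M_0)h_C+M(\zeta_{C,j}+\nu_C)+f_C .$$

This vector vanishes at the reference, so the carrier can survive only in its own final window. Thus $\chi_1<0$, $\chi_2>0$ and $\chi_4<0$. The term $(M-M_0)h_C$ cancels in $2\chi_1-\chi_2$ and in $2\chi_2-\chi_4$, which gives

$$M(2\zeta_{C,1}-\zeta_{C,2}+\nu_C)+f_C\ <\ 0\ <\ M(2\zeta_{C,2}-\zeta_{C,4}+\nu_C)+f_C .$$

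By T4,

$$\|f_C\|\le\Gamma\omega.\tag{5}$$

*The tolerance is small.* A digit window is mapped to within $\|M_0\|$ of the next center $p_{\sigma'}$. The only windows there are the digit windows of $\sigma'$, or its final window if $\sigma'$ accepts. Hence the carriers of $z$, $z^{i,\pm}$ and $z'$ follow accepting runs. Count time from their arrival at the ports. Let the carrier of $z$ read $\alpha$, of length $L$, and let that of $z'$ read $\beta$, of length $L'$. We claim that

$$K\omega\|M^t\|<1/5\qquad(0\le t<L).\tag{6}$$

Suppose that (6) first fails at $t$. By T3, $\|z^{i,\pm}-z\|\le2K\omega$. While two trajectories use the same cells, their difference is multiplied by $M$ at each step. Inductively, at each time before $t$ the carrier of $z^{i,\pm}$ is within $2/5$ of the carrier of $z$, and so lies in the same digit window. At time $t$ all these carriers are therefore at the same nonaccepting state.

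Choose $i$ with $\|M^t\mathbf e_i\|\ge\|M^t\|/n$. By T3, the carriers of $z$, $z^{i,+}$ and $z^{i,-}$ have pairwise distances at least

$$\Big(\frac K{2n}-1\Big)\omega\|M^t\|\ \ge\ \frac{K\omega\|M^t\|}{4n}\ \ge\ \frac1{20n}\ >\ 2\rho .$$

They cannot all lie in two windows of diameter $2\rho$. This proves (6).

*The words agree.* Let $m$ be the position of the first 1 in $\alpha$. Let $\xi_t$ and $\xi'_t$ be the positions of the carriers of $z$ and $z'$ relative to their current centers. Put $\tilde\xi_t=0$ for $t\le m$ and $\tilde\xi_t=\xi_{t-m}$ for $t>m$, and let

$$\Delta_t=\xi'_t-\xi_t-\tilde\xi_t .$$

Consider times $t<\ell=\min(L,L')$. The vectors $\xi'_t,\xi_t,\tilde\xi_t$ are within $\rho$ of $\beta_td,\alpha_td,\alpha_{t-m}d$, respectively. For $t=m$ this uses $\alpha_0=0$. Hence

$$|\beta_t-\alpha_t-\alpha_{t-m}|\le3\rho+\|\Delta_t\|.\tag{7}$$

We prove $\beta_t=\alpha^+_t$ by induction. Suppose it holds at all times $i<t$. Among these times, the carrier of $z'$ takes the marked edge exactly at $i=m$. The term $Mz$ added there matches the term $M\xi_0$ in $\tilde\xi_{m+1}$. The digit terms cancel as well. By (4), $\Delta_{i+1}-M\Delta_i$ is thus a signed sum of at most three errors $f_C$. Using T2, (5), Proposition 3 and (6),

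$$\|\Delta_t\|\le3\Gamma\omega\sum_{i=0}^t\|M^i\|\le3\Gamma^2\omega\|M^t\|<\frac{3\Gamma^2}{5K}\le\frac3{10}.$$

The integer on the left of (7) is therefore zero. Lemma 4(3), applied to the prefixes of length $\ell$, shows that $T$ halts.

*Proof of item 2.* Take $\alpha$ from Lemma 4(2), of length $L$, and put

$$\kappa=\kappa(M),\qquad z=z'=\sum_{t<L}\alpha_tM^{-t}\kappa .$$

Choose the entries of the edge cells so that $f_C=0$ in (4). Along the runs on $\alpha$ and $\alpha^+$ we then have

$$\xi_t=\sum_{t\le i<L}\alpha_iM^{t-i}\kappa,\qquad \xi'_t=\xi_t+\tilde\xi_t .$$

By Proposition 3, $\|\xi_t-\alpha_t\kappa\|<\rho/8$ and $\|\xi'_t-\alpha_t^+\kappa\|<\rho/4$ for $t<L$. Both carriers therefore stay in the correct digit windows. They end in final windows, since $\xi_L=0$ and $\|\xi'_L\|<2$.

Put $w=\omega\mathbf 1$ and $z^{i,\pm}=z\pm K\omega\mathbf e_i$. For small $\omega>0$ these carriers pass through the same windows as that of $z$, and T1–T3 hold. Finally put

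$$\zeta_{C,j}=-\nu_C-jM^{-1}(M-M_0)h_C+\theta_jM^{-1}\mathbf 1,\qquad(\theta_1,\theta_2,\theta_4)=(-\theta,\theta,-\theta).$$

Then $\chi_j=\theta_j\mathbf 1$. For small $\theta>0$ these carriers enter their final windows, and T4 holds. Lemma 5(2) supplies the remaining entries.

All values and entries are within $O(\|M-M_0\|+\|z\|+\omega+\theta)$ of the reference, with a constant that does not depend on $\alpha$. We can make $\omega$ and $\theta$ as small as we wish. The same holds for $\|z\|$, because $m$ can be arbitrarily large. This determines $\delta'$. ∎

## V. The Reduction

Lemma 6 concerns a fully actuated system and nearly correct entries. We now turn the layout into a task for $S_0$ in which the controller is unrestricted.

### A. Relays, Keys and Traps

*Relays* spread one step of the layout over $q$ real steps. Call a sequence of $q$ inputs a *loop* if it takes $S_0$ from 0 back to 0. There is a rational loop whose states at times $0,\dots,q-1$ are distinct. Indeed, controllability gives an excursion from 0 whose state is nonzero at exactly $k$ consecutive times, with $1\le k\le n$. As $q>2n$, it can be shifted within $\{1,\dots,q-1\}$ to cover exactly one of any two given times in $\{0,\dots,q-1\}$. So each coincidence of two states defines a proper subspace of the space of loops, and a generic loop avoids them all.

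For each cell $C$, choose $q$ algebraic reference inputs whose combined effect is $x\mapsto M_0x+v_0(C)$. We ignore the input bounds for now. Let $F_{C,t}$ be the affine map given by the first $t$ of these steps.

By adding a large multiple of the loop, we can move the sets $F_{C,t}(C)$, $0<t<q$, arbitrarily far from each other and from any bounded set. Do this for one cell at a time. Put $C_0=C$, and let the relay $C_t$ be a box around $F_{C,t}(C)$. Place the relays more than 1 away from each other, from the layout, and from all sets $F_{C,q}(C)$. For each inner window $W\subseteq C$ and $0<t<q$, add as a window a box around $F_{C,t}(W)$ inside $C_t$.

*Keys* force the entries to be nearly correct. Let $D\ge1$ exceed by at least 2 the diameter of $A_0^tW$ for all $0\le t\le q$, where $W$ is a unit cube or a window of the layout. It can be chosen independently of $R$.

Choose two points $k_C,k'_C$ on each spare segment. Put $k_{C,t}=F_{C,t}(k_C)$ and $k'_{C,t}=F_{C,t}(k'_C)$ for $0\le t\le q$, and call these *key points*. Let $Z$ be the list of all key points, together with one point from each window and from each set $F_{C,q}(W)$. We require:

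> **K1:** Each key point is more than $3D$ away from every other member of $Z$.
>
> **K2:** For $a,a'\in Z$, the inequality $\|(a'-a)-(k'_{C,t}-k_{C,t})\|\le3D$ holds only if $(a,a')=(k_{C,t},k'_{C,t})$.

These conditions can be met for large $R$. Choose the keys independently and uniformly on their segments. Each key point depends affinely on one scalar parameter, with coefficient $A_0^td$. Since the vectors $\pm A_0^td$ are distinct, every difference in K1 is a nonconstant affine function of the parameters.

The same is true in K2, apart from the stated exception. To cancel the parameters of both $k_C$ and $k'_C$, one of $a,a'$ must depend on each. Comparing coefficients then forces $(a,a')=(k_{C,t},k'_{C,t})$.

All coefficients belong to a fixed finite set, so each condition fails with probability $O(1/R)$. The number of conditions is bounded independently of $R$. Suitable $R$ and rational keys therefore exist, and can be found by search. Fix them, and let $\varepsilon$ be given by Lemma 6.

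Around each key point add a window, a box of diameter below $\eta$. The small number $\eta$ is fixed in the proof below. For $t<q$ these windows lie in $C_t$. Those with $t=q$ miss all cells and relays, and we declare them final.

Let $\mathit{Init}$ consist of the keys $k_C,k'_C$ and the initial points of the layout. Let $\mathit{Goal}$ be the union of the final windows.

*Traps* keep trajectories safe after they reach the goal. Partition the bounding box of each final window $G$ into boxes $Q$ so small that a translate of the closure of $M_0Q$ lies in $G$. Give each $Q$ rational inputs that realize such a translation in $q$ steps, and relays as above. These trap relays have diameter below $D$. Place them so that their distances from each other and from all earlier objects exceed

$$3D+\max_{C,t}\|k'_{C,t}-k_{C,t}\| .$$

Let $\mathit{Safe}$ be the union of all windows and trap relays. The cells, the boxes $Q$ and all relays are pairwise disjoint. Complete them to a partition $\mathcal C$ into boxes.

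### B. Soundness and Completeness

**Theorem 7.** Let $S_0=(A_0,B_0,0)$ be rational and controllable, with $A_0$ invertible and of spectral radius above one. From a Turing machine $T$ one can compute a task and a rational $\delta>0$ with the following properties.

1. If $T$ does not halt, the task has no solution for any $S\in\mathcal B_\delta(S_0)$. This remains true if inputs are unbounded and safety is required only until the first visit to $\mathit{Goal}$.
2. If $T$ halts, then for every $S\in\mathcal B_\delta(S_0)$ there is a rational law that solves the task for all systems in a neighborhood of $S$.

In particular, the task is robust at every system in $\mathcal B_\delta(S_0)$.

*Proof. Soundness.* Suppose that a law solves the task, in the weaker sense of item 1, for $S=(A,B,c)\in\mathcal B_\delta(S_0)$. We show by induction that the trajectories from $k_C$ and $k'_C$ are in the windows around $k_{C,t}$ and $k'_{C,t}$ at each time $t\le q$.

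Assume this for some $t<q$. Both states lie in $C_t$, so they receive the same input. For small $\eta$ and $\delta$, the difference of their successors is within 1 of $k'_{C,t+1}-k_{C,t+1}$. Both successors are in $\mathit{Safe}$. By K1 they are too far apart to share a trap relay. They are too close together for either to lie in a trap relay without the other. So they lie in windows, within $D$ of the members $a,a'\in Z$ that belong to these windows. Now K2 identifies the windows and completes the induction.

It follows that $B\mathbf u(C_t)+c$ is within $O(\eta+\delta)$ of its reference value. For small $\eta$ and $\delta$, every $x\in C$ therefore passes through $C_1,\dots,C_{q-1}$ and arrives at $Mx+v(C)$. Here $M=A^q$, and $(M,v)$ is within $O(\eta+\delta)$ of $(M_0,v_0)$. These constants do not involve the traps. We can therefore fix $\eta$, and bound $\delta$, so that this distance is below $\varepsilon$ and the arrival point is within 1 of $F_{C,q}(x)$.

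By K1 and the placement of the relays, the only safe points within 1 of a set $F_{C,q}(W)$ lie in windows of $\mathcal L_R$. Cells and relays contain no goal points. Sampling every $q$ steps thus shows that $(M,v)$ wins $\mathcal L_R$. By Lemma 6(1), $T$ halts.

*Completeness.* Suppose that $T$ halts, and let $\mu>0$. For small $\delta$, Lemma 6(2) gives a winning $v$ within $\mu$ of $v_0$ for $M=A^q$. The matrix $[A^{q-1}B\ \cdots\ B]$ has a uniformly bounded right inverse near $S_0$. So we can assign inputs to $C_0,\dots,C_{q-1}$, within $O(\mu+\delta)$ of the reference inputs, whose combined effect is exactly $x\mapsto Mx+v(C)$. On the traps we use their reference inputs, and elsewhere zero.

Choose $\mu$, and then $\delta$, so small that the following hold.

- The keys pass through their windows.
- Every inner window of the layout passes through its relay windows.
- The closure of every trap box passes through its relays and into its final window.

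These conditions hold with a positive margin at the reference, and they do not involve the computation of $T$. Under them, every trajectory from $\mathit{Init}$ reaches $\mathit{Goal}$ safely and then remains safe.

Before reaching $\mathit{Goal}$, the trajectories take finitely many steps, all from open boxes of the table into open sets. The trap conditions have a positive margin. Hence the solution persists under small changes of the inputs and of $S$, and it can be taken rational.

Finally, the inputs used have a computable bound. Multiply all sets and inputs, and $\delta$, by a small positive rational number. By linearity the conclusions are preserved, the inputs lie in $\mathcal U$, and $\mathit{Safe}\subseteq[-1,1]^n$. ∎

## VI. Consequences and Examples

**Corollary 8.** Fix $S_0$ as in Theorem 7.

1. No algorithm decides solvability for all tasks that are robust at $S_0$.
2. No algorithm, given a task and a rational $\delta>0$, always returns a verdict on solvability that is correct for at least one system in $\mathcal B_\delta(S_0)$.
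3. On solvable robust tasks, no computable function of the task bounds the least time within which a solution brings every initial state to $\mathit{Goal}$.
4. Take any sound proof system with recursively enumerable theorems. There are a task and $\delta>0$ such that the task is unsolvable throughout $\mathcal B_\delta(S_0)$, but its unsolvability is provable for no rational system in that ball.

*Proof.* An algorithm as in item 1 or 2 would decide halting. So would a bound as in item 3, since the bounded problem of the form (1) is decidable. If item 4 failed, we could enumerate the nonhalting machines by searching for such proofs. ∎

*The scalar example.* For $x^+=2x+u$, the table consists of intervals. Given a task and a rational law, all reachable states have a common denominator. Only finitely many of them can be safe, so the correctness of the law is decidable by simulation. Its existence is nevertheless undecidable. In particular, the number of bits needed for the table entries has no computable bound.

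*A mechanical example.* Theorem 7 also applies to the linearized inverted pendulum with Euler discretization

$$A_0=\begin{pmatrix}1&0.1\\0.1&1\end{pmatrix},\qquad B_0=\begin{pmatrix}0\\0.1\end{pmatrix}.$$

It has one input, and eigenvalues $1.1$ and $0.9$.

*Templates.* The ranking functions of [1] are constant on table cells and must decrease every $k$ steps. A law certified in this way reaches the goal within $k|\mathcal C|$ steps. By Corollary 8(3), no computable choice of $k$, and no computable refinement of the partition carrying the ranks, captures all solvable robust tasks for $S_0$.

## VII. Conclusion

For every rational controllable linear system with an invertible state matrix of spectral radius above one, look-up table synthesis is undecidable, even on tasks that are robust to coefficient perturbations. The qualification "modulo templates" in [1] therefore cannot be removed by any algorithm, already in dimension one.

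The proof needs a continuum of input values. It also uses exact affine relations among the initial points and the boundaries of the goal set, so it does not cover perturbations of the specification. It says nothing about systems of spectral radius at most one. In particular, it leaves open whether table synthesis is decidable for $x^+=x/2+u$.
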